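# Nearly Optimal Parallel Speedup for Convex Minimax Problems with Low Rank Elements

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much parallel evaluation can speed up the minimization of a Lipschitz function of $n$ variables that is the maximum of $N$ unknown convex functions, each depending on at most $r$ unknown linear forms. The feasible set is a known compact convex set. Cost is measured in cycles of $q$ simultaneous function and subgradient evaluations, and other arithmetic is not counted. We give a randomized variable metric method that reaches accuracy $\varepsilon$ in $n/q+\sqrt n$ cycles, up to a factor polynomial in $r+\log(nN/\varepsilon)$. We also show that every randomized method needs $\Omega(n/q+\sqrt n/\log(qn))$ cycles, already for $2n$ affine functions and $\varepsilon=n^{-2}$. Thus, for bounded $r$ and for $N$, $q$ and $1/\varepsilon\ge n^2$ polynomial in $n$, with $N\ge2n$, the best possible speedup is $\min\{q,\sqrt n\}$ up to logarithmic factors. With $p$ function values per cycle and no derivatives, the method takes $n^2/p+\sqrt n$ cycles, up to the same factor as before.

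## 1. Introduction.

This paper determines, up to logarithmic factors, the speedup that concurrent gradient evaluations can give on a broad class of convex problems. The problem is

$$\min_{x\in X} f(x),\qquad f(x)=\max_{1\le i\le N} f_i(A_ix), \tag{1.1}$$

where $X\subset R^n$ is a known compact convex set, each $A_i$ is an $r\times n$ matrix, and each element $f_i$ is convex. The elements need not be smooth.

The case $r=1$ includes linear feasibility problems, matrix games, and Chebyshev approximation. The class also includes the maximum violation of any finite system of convex constraints that involve at most $r$ variables each. In that case one can take $N\le n^r$, however many constraints there are.

The method is given $N$ and $r$, but not the $f_i$ or the $A_i$. An *evaluation* at $x\in R^n$ returns $f(x)$ and a subgradient at $x$ of one term that attains the maximum. A *cycle* consists of at most $q$ simultaneous evaluations. We regard evaluations as expensive and count only cycles.

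Byrd, Schnabel, and Shultz (1987) use this measure of cost. They ask how to employ processors that suffice for several gradients per cycle but not for a full Hessian. They spend $q$ extra gradients on the Hessian approximation. Following Schnabel (1986), they evaluate these speculatively, before it is known whether the trial point will be accepted. Several of their methods terminate on quadratics in $n/q$ steps and are locally $(n/q)$-step quadratically convergent. We ask whether a bound of $n/q$ can hold globally, when there is no single Hessian to be learned, and how large $q$ can be before such a bound fails.

Sequential cutting plane methods solve (1.1) with $\tilde O(n)$ evaluations (Vaidya (1996)), where the tilde hides logarithmic factors. The study of parallel complexity began with Nemirovski (1994), whose piecewise linear examples need about $n^{1/3}$ cycles even for polynomial $q$. Bubeck, Jiang, Lee, Li, and Sidford (2019) raised this to about $\sqrt n$ for general convex functions. Their example is not given in the form (1.1) with small $r$ and $N$.

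For general convex functions that are $1$-Lipschitz on the unit ball, Duchi, Bartlett, and Wainwright (2012) obtained $\tilde O(n^{1/4}/\varepsilon)$ cycles, and Bubeck et al. (2019) obtained $\tilde O(n^{1/3}\varepsilon^{-2/3})$. Carmon et al. (2023) reached the latter bound with $\tilde O(n^{1/3}\varepsilon^{-2/3}+\varepsilon^{-2})$ evaluations in all. None of these improves on cutting planes once $\varepsilon\le1/n$; see Jambulapati, Sidford, and Tian (2024). Linear programs can be solved in $\tilde O(\sqrt n)$ interior point iterations (Lee and Sidford (2014)), but that method is given all the constraints. We know of no published method with a polynomial parallel speedup for (1.1) at high accuracy, even for affine elements.

Our main result, Theorem 3.1, is that

$$O\big(s^9\,(n/q+\sqrt n)\big),\qquad s=r+\log\frac{nN}{\varepsilon\beta},$$

cycles suffice with probability $1-\beta$, when $f$ is $1$-Lipschitz and $X$ has diameter at most one. For bounded $r$ and $q=\lceil\sqrt n\,\rceil$, the method uses $\tilde O(n)$ evaluations and $\tilde O(\sqrt n)$ cycles. Theorem 5.1 shows that both figures are optimal up to logarithmic factors. For this class and accuracy range, this answers the question of Bubeck et al. (2019) about the least work needed by a method of optimal depth.

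The method is a sequential one whose evaluation points can be predicted about $\sqrt n$ steps ahead, on average. Several of its ingredients are known:

- Gaussian samples are reused at nearby points, as in Bubeck et al. (2019) and Carmon et al. (2023).
- Gradients are taken at running averages, as in Nesterov and Shikhman (2015) and Cutkosky (2019).
- Cuts are normalized by a radial transformation like that of Renegar (2016).
- Movement is bounded by a loss of Gaussian width. This is the Steiner point argument of Bubeck, Klartag, Lee, Li, and Sellke (2020); see also Sellke (2020).
- The proof of Lemma 3.3 adapts the trace duality argument of Figiel and Tomczak-Jaegermann (1979).

The new ingredient is a single subproblem, (2.5), that selects both a point and a least change scaling matrix. Its solution moves slowly, which makes speculation succeed. Its optimality conditions keep the Gaussian width of the localization set at $\tilde O(n)$, which makes the dependence on $\varepsilon$ logarithmic.

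Section 2 describes the method and Section 3 analyzes it. Section 4 treats finite difference gradients, Section 5 proves the lower bounds, and Section 6 states what remains open.

**Notation**

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. Let $a_+=\max\{a,0\}$. The vectors $z,z'$ are independent standard Gaussians in $R^n$, and $E$ is expectation over them. Constants in $O(\cdot)$ are absolute.

The Gaussian width of a compact set $S$ is $w(S)=E\max_{y\in S}z^Ty$. It is monotone, translation invariant, and additive under Minkowski sums. It also satisfies

$$w(AS)\le\|A\|\,w(S),\qquad \tfrac13\operatorname{diam}S\le w(S)\le\sqrt n\,\operatorname{diam}S .$$

Gaussian concentration refers to the inequality $\Pr\{\phi(z)\ge E\phi(z)+u\}\le e^{-u^2/(2K^2)}$ for $K$-Lipschitz $\phi$ and $u\ge0$.

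## 2. Algorithms.

We first give the framework of the method and then specify its parts. A bisection on the optimal value, described in the proof of Theorem 3.1, reduces (1.1) to a feasibility problem. In that problem $c=f-\tau$ for a constant $\tau$, some unknown $x_*\in X$ has $c(x_*)\le0$, and we seek a point of $X$ where $c$ is small.

For a sufficiently large absolute constant $C$, set

$$t=\lceil C\sqrt s\,\rceil,\qquad \Lambda=t^4,\qquad W=n\Lambda^2,\qquad M=t^4W,\qquad M_0=M/t .$$

**Definition**

A *state of level* $\delta>0$ consists of a point $x_0\in X$, a nonsingular matrix $T$, and a compact convex set $P\subset X$, such that

$$c(x_0+Tu)\le\delta\ \text{ for all }\|u\|\le1,\qquad x_*\in P,\qquad w(T^{-1}P)\le W. \tag{2.1}$$

One *stage* turns a state of level $\delta$ into a state of level $\delta/2$. Within a stage we use coordinates in which $x_0=0$ and $T=I$.

The stage works with pairs $\theta=(v,L)\in R^n\times R^{n\times n}$, with the norm $|\theta|=\|v\|+\|L\|_F$. Let $\mu(\theta)$ be the distribution of

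$$y(\theta)=v+\frac{z}{t^2}+\frac{Lz'}{t}. \tag{2.2}$$

The stage generates *targets* $\theta_k=(v_k,L_k)$ and their damped averages

$$\bar\theta_k=\frac{\theta_1+\dots+\theta_k}{M_0+k},\qquad \bar\theta_0=(0,0).$$

**Algorithm 2.1.**

0) Set $I_0:=\emptyset$, $\theta_1:=\theta(I_0)$, and $k:=1$.

1) Start a batch. Set $j:=k$ and $j':=\min\{j+q-1,M\}$. For $l=j,\dots,j'$, form the prediction
$$\tilde\theta_l:=\frac{\theta_1+\dots+\theta_{j-1}+(l-j+1)\theta_j}{M_0+l},$$
and draw $y_l$ independently from $\mu(\tilde\theta_l)$.

2) Compute the cuts $\ell[y_j],\dots,\ell[y_{j'}]$ in parallel.

3) While $k\le j'$ and $|\bar\theta_k-\tilde\theta_k|\le t^{-4}$, accept $y_k$: set $I_k:=I_{k-1}\cup\{\ell[y_k]\}$, $\theta_{k+1}:=\theta(I_k)$, and $k:=k+1$.

4) Discard the rest of the batch. If $k\le M$, go to 1).

5) With $(\bar x,\bar L)=\bar\theta_M$, return
$$x_0^+=\tfrac34\bar x,\qquad T^+=\frac{I+\bar L}{4t^2},\qquad P^+=\{y\in P:\ \ell(y)\le0\text{ for all }\ell\in I_M\}.$$

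Evaluations occur only in step 2). They are speculative, since step 1) assumes that the target will not move during the batch. The first point of a batch is always accepted, because $\tilde\theta_j=\bar\theta_j$. It remains to define $\ell[y]$ and $\theta(I)$.

**Computing a cut**

An evaluation at $u$ yields an affine function $a\le c$ with $a(u)=c(u)$. By (2.1), $a(0)+\|\nabla a\|\le\delta$. Let $\mathcal L$ consist of the zero function and all functions

$$\ell=\frac{a}{2\delta-a(0)}$$

that arise in this way, and let $h=\sup_{\ell\in\mathcal L}\ell$. Every $\ell\in\mathcal L$ satisfies $\|\nabla\ell\|\le1$, $\ell(0)\le1$, and $\ell(x_*)\le0$. Hence $h$ is convex, nonnegative and $1$-Lipschitz, with $h(0)\le1$ and $h(x_*)=0$.

For $\rho\ge0$,

$$a\Big(\frac y{1+\rho}\Big)-\frac{2\delta\rho}{1+\rho}=\frac{2\delta-a(0)}{1+\rho}\,\big(\ell(y)-\rho\big).$$

It follows that

$$h(y)\le\rho\iff c\Big(\frac y{1+\rho}\Big)\le\frac{2\delta\rho}{1+\rho}. \tag{2.3}$$

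When these inequalities fail, the evaluation at $y/(1+\rho)$ supplies an $\ell\in\mathcal L$ with $\ell(y)>\rho$.

We bisect on $\rho\in[0,5W]$ until the interval has length at most $1/(tM)$. Let $\ell[y]$ be the last function supplied in this way, or zero if there is none. This takes $O(t^2)$ successive evaluations and gives

$$h(y)\le\ell[y](y)+\frac1{tM}+(h(y)-5W)_+ . \tag{2.4}$$

**Choosing the target**

For a finite set $I$ of cuts, let

$$\mathcal C(I)=\{(v,L)\in P\times R^{n\times n}:\ \ell(v)+\|L^T\nabla\ell\|\le1/t\ \text{ for all }\ell\in I\}.$$

This set is closed and convex and contains $(x_*,0)$. Its members describe ellipsoids that nearly satisfy the known cuts. Define

$$U_I(z)=\max_{(v,L)\in\mathcal C(I)}\Big\{z^Tv-\tfrac12\|L-\Lambda I\|_F^2\Big\}, \tag{2.5}$$

where $\Lambda I$ is $\Lambda$ times the identity matrix. Let $(v(z),L(z))$ be a maximizer, and set

$$\theta(I)=\big(Ev(z),\,EL(z)\big).$$

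The second term in (2.5) tries to enlarge the current ellipsoid by the factor $\Lambda$. It departs from this as little as the sampled gradients allow, measured in the Frobenius norm as in the PSB update.

We record three properties of (2.5).

First, $U_I$ is convex and Lipschitz, and $v(z)=\nabla U_I(z)$ for almost every $z$. Gaussian integration by parts gives

$$Ev(z)=E\,[U_I(z)\,z]. \tag{2.6}$$

Second, $L(z)$ is unique, by strict concavity in $L$. Replacing $L$ by $(LL^T)^{1/2}$ preserves the constraints and $\|L\|_F$, and does not decrease the trace. So $L(z)$ is symmetric positive semidefinite. In particular, $T^+$ is nonsingular.

Third, $(v(z),0)$ is feasible, so $\|L(z)-\Lambda I\|_F\le\Lambda\sqrt n$. Therefore $\|L(z)\|_F\le2\sqrt W$.

## 3. Convergence Analysis.

We show that the targets move little, that the width bound in (2.1) is preserved, and that the level is halved.

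**Assumptions 3.1.**

The function $f$ has the form (1.1) and is $1$-Lipschitz on $R^n$. The set $X$ is known, nonempty, compact and convex, with diameter at most one. The subgradient returned at $x$ is a measurable function of $x$ and lies in the range of some $A_i^T$. Arithmetic is exact, and $0<\varepsilon,\beta\le\frac12$.

Call a quantity *negligible* if it is at most $(nNt)^{O(1)}e^{-t^2/8}$. Only finitely many such expressions occur below. We take $C$ large enough that each of them is at most $1/t$, and that $t\ge\max\{16,2\sqrt r\}$.

In Lemmas 3.2–3.4, the stage starts from a state of level $\delta$. In particular, $\operatorname{diam}P\le3W$.

The first lemma is a standard estimate of the first Gaussian moments of a nonnegative function.

**Lemma 3.1.**

If $Y=Y(z)\ge0$, then $\|E[Yz]\|\le t\,EY+(EY^2)^{1/2}e^{-t^2/4}$.

**Proof.** For a unit vector $u$, we have $Y\,u^Tz\le tY+Y(u^Tz-t)_+$. Apply the Cauchy–Schwarz inequality and the bound $E(u^Tz-t)_+^2\le e^{-t^2/2}$. □

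The next lemma holds whichever cuts are sampled. It limits how often speculation can fail.

**Lemma 3.2.**

The targets satisfy

$$\sum_{k=1}^M|\theta_{k+1}-\theta_k|\le3t^2W=3M/t^2. \tag{3.1}$$

A stage has at most $M/q+1+3t^3q$ batches.

**Proof.** Let $Y_k=U_{I_{k-1}}-U_{I_k}\ge0$ and $\Delta_k=EY_k$. Since $(x_*,0)$ is always feasible,

$$z^Tx_*-W/2\le U_{I_k}(z)\le\max_{v\in P}z^Tv .$$

Hence $\sum_k\Delta_k\le w(P)+W/2\le2W$. Also $Y_k\le3W\|z\|+W/2$, so $(EY_k^2)^{1/2}\le4W\sqrt n$. By (2.6) and Lemma 3.1,

$$\sum_k\|v_{k+1}-v_k\|\le2tW+4MW\sqrt n\,e^{-t^2/4}\le2tW+1 .$$

Let $(v_k(z),L_k(z))$ maximize (2.5) over $\mathcal C(I_{k-1})$. The maximizer over $\mathcal C(I_k)$ also lies in this set. Strong concavity in $L$ therefore gives

$$Y_k(z)\ge\tfrac12\|L_{k+1}(z)-L_k(z)\|_F^2 .$$

By Jensen's inequality, $\|L_{k+1}-L_k\|_F^2\le2\Delta_k$. Thus

$$\sum_k\|L_{k+1}-L_k\|_F\le\sqrt{4MW}=2t^2W,$$

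and (3.1) follows.

Suppose that a batch beginning at $j$ is cut short at $k\le j'$. Then

$$t^{-4}<|\bar\theta_k-\tilde\theta_k|\le\frac q{M_0}\sum_{l=j}^{k-1}|\theta_{l+1}-\theta_l| .$$

This batch contributes more than $W/(tq)$ to (3.1), and different batches contribute disjoint terms. So at most $3t^3q$ batches are cut short. Every other batch, except possibly the last, accepts $q$ points. □

We next show that the new localization set has small width in the new metric. This lemma is also deterministic.

**Lemma 3.3.**

We have $x_*\in P^+$ and $w\big((T^+)^{-1}P^+\big)\le W$.

**Proof.** The first claim holds because $\ell(x_*)\le0$ for every cut.

Let $(v',L')\in\mathcal C(I_M)$. This pair is feasible for every subproblem of the stage. The optimality condition for (2.5) gives

$$\langle\Lambda I-L_k(z),L'\rangle\le z^T(v_k(z)-v')+\langle\Lambda I-L_k(z),L_k(z)\rangle .$$

The first term on the right has expectation at most $w(P)\le W$. The second is at most $n\Lambda^2/4=W/4$. Put

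$$\hat L=\frac1M\sum_{k=1}^ML_k=(1+1/t)\bar L,\qquad Q=I-\hat L/\Lambda .$$

Taking expectations and averaging over $k$, we obtain

$$\langle Q,L'\rangle\le2W/\Lambda\qquad\text{for all }(v',L')\in\mathcal C(I_M). \tag{3.2}$$

Let $\xi(z)$ be a measurable maximizer of $z^TQy$ over $y\in P^+$. Set $v'=E\xi(z)\in P^+$ and $G=E[\xi(z)z^T]$. Since $Q$ is symmetric,

$$w(QP^+)=\langle Q,G\rangle .$$

We claim that $(v',G/t)\in\mathcal C(I_M)$. Fix $\ell\in I_M$ and let $Y=\max_{P^+}\ell-\ell(\xi(z))$. Then $0\le Y\le3W$. Since $\ell\le0$ on $P^+$, we have $EY\le-\ell(v')$. Moreover $G^T\nabla\ell=-E[Yz]$. Lemma 3.1 now gives

$$\ell(v')+\|G^T\nabla\ell\|/t\le3We^{-t^2/4}\le1/t,$$

which proves the claim. By (3.2), $w(QP^+)\le2tW/\Lambda$.

Let $B=(I+\bar L)^{-1}$. Since $\bar L$ is symmetric positive semidefinite, $\|B\|\le1$ and $\|B\hat L\|\le2$. From $B=BQ+B\hat L/\Lambda$ we get

$$w(BP^+)\le w(QP^+)+\frac2\Lambda w(P^+)\le\frac{(2t+2)W}{t^4}.$$

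Finally, $(T^+)^{-1}=4t^2B$, and $8(t+1)/t^2\le1$ for $t\ge16$. □

The structure (1.1) is used only in the next lemma, at (3.3).

**Lemma 3.4.**

With probability at least $1-e^{-t^2}$, we have $c(x_0^++T^+u)\le\delta/2$ for all $\|u\|\le1$.

**Proof.** Let $F(\theta)=E\,h(y(\theta))$. We first show that $F(\bar\theta_M)=O(1/t)$ with the stated probability. Define the violation of a cut at the $k$-th target by

$$\lambda_k(\ell)=\big(\ell(v_k)+\|L_k\nabla\ell\|-1/t\big)_+ .$$

Since $\ell(v_k)\le\|v_k-x_*\|\le3W$ and $\|L_k\|_F\le2\sqrt W$, we have $0\le\lambda_k\le5W$.

*A bound for all cuts at once.* The gradients of members of $\mathcal L$ lie in $N$ subspaces $V_1,\dots,V_N$ of dimension at most $r$. Let $\Pi_i$ and $\Pi_i'$ be the orthogonal projections onto $V_i$ and $L_kV_i$. If $g=\nabla\ell\in V_i$, then

$$g^Tz\le\|\Pi_iz\|,\qquad g^TL_kz'\le\|L_kg\|\,\|\Pi_i'z'\| .$$

Substituting in (2.2), we find that for all $\ell\in\mathcal L$,

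$$\ell(y(\theta_k))\le\lambda_k(\ell)+\frac2t+Z_k, \tag{3.3}$$

where

$$Z_k=\sum_{i=1}^N\Big[(\|\Pi_iz\|-t)_++2\sqrt W\,(\|\Pi_i'z'\|-t)_+\Big].$$

Each projection has expected norm at most $\sqrt r\le t/2$. By Gaussian concentration, $EZ_k\le3N\sqrt We^{-t^2/8}$, which is negligible.

*One averaging step.* Use the same $z,z'$ in (2.2) for every $\theta$. Then

$$(M_0+k)\,y(\bar\theta_k)=(M_0+k-1)\,y(\bar\theta_{k-1})+y(\theta_k). \tag{3.4}$$

We have $h\le3W$ on the convex hull of $P\cup\{0\}$. So $h(y(\bar\theta_k))$ has mean at most $4W$, and it is $\sqrt W$-Lipschitz in $(z,z')$. Gaussian concentration gives

$$E\big(h(y(\bar\theta_k))-5W\big)_+\le e^{-W/2},$$

which remains negligible after multiplication by $M_0+k$.

Apply the affine function $\ell[y(\bar\theta_k)]$ to the convex combination in (3.4). Use (2.4) on the left side, and use $\ell\le h$ and (3.3) on the right side. Taking expectations gives

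$$(M_0+k)F(\bar\theta_k)-(M_0+k-1)F(\bar\theta_{k-1})\le\int\lambda_k(\ell[y])\,d\mu(\bar\theta_k)(y)+O(1/t). \tag{3.5}$$

*Replacing the average by its prediction.* From now on, $\tilde\theta_k$ denotes the prediction used for the accepted point $y_k$. Thus $|\bar\theta_k-\tilde\theta_k|\le t^{-4}$.

Given $z'$, the vectors $y(\bar\theta_k)$ and $y(\tilde\theta_k)$ are Gaussian with covariance $t^{-4}I$. For any matrix $D$, we have $\|Dz'\|\le(1+t)\|D\|_F$ except with probability $e^{-t^2/2}$. So, outside an event of this probability, the mean of the second vector minus the mean of the first is $t^{-2}e$, with $\|e\|\le2t^{-2}$.

At the point $y(\bar\theta_k)$, the ratio of the first conditional density to the second is $\exp(-e^Tz+\|e\|^2/2)$. This is at most $2$ unless $-e^Tz>t\|e\|$, which has probability at most $e^{-t^2/2}$. Since $0\le\lambda_k\le5W$, the integral in (3.5) is at most $2m_k+10We^{-t^2/2}$, where

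$$m_k=\int\lambda_k(\ell[y])\,d\mu(\tilde\theta_k)(y).$$

The argument for (3.3) also gives $F(\bar\theta_0)\le h(0)+O(1/t)=O(1)$. Summing (3.5), we obtain

$$(M_0+M)F(\bar\theta_M)\le2\sum_{k=1}^Mm_k+O(M/t). \tag{3.6}$$

*Charging violations to movement.* Let $X_k=\lambda_k(\ell[y_k])$. The target $\theta_{k+1}$ lies in $\mathcal C(I_k)$, and cuts have gradients of norm at most one. Hence

$$X_k\le|\theta_{k+1}-\theta_k|, \tag{3.7}$$

and $\sum_kX_k\le3M/t^2$ by (3.1).

The earlier accepted points determine $\theta_k$, $\tilde\theta_k$, and the decision to accept a point with index $k$. Conditionally on them, $y_k$ therefore has law $\mu(\tilde\theta_k)$, and $X_k$ has mean $m_k$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the sequence

$$\exp\Big(\frac1{5W}\sum_{l\le k}(m_l/2-X_l)\Big)$$

is a supermartingale. By Markov's inequality, with probability at least $1-e^{-t^2}$,

$$\sum_km_k\le2\sum_kX_k+10Wt^2\le16M/t^2 .$$

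Now (3.6) gives $F(\bar\theta_M)=O(1/t)$. This is at most $1/21$ when $C$ is large enough.

*Recovering an ellipsoid.* Fix $\ell\in\mathcal L$ and let $g=\nabla\ell$. The variable $\ell(y(\bar\theta_M))$ is normal, with mean $\ell(\bar x)$ and standard deviation

$$\sigma=\big(t^{-4}\|g\|^2+t^{-2}\|\bar Lg\|^2\big)^{1/2}\ge\frac{\|(I+\bar L)g\|}{2t^2}.$$

It is at least $\ell(\bar x)+\sigma$ with probability greater than $1/7$. Since $h\ge\max\{\ell,0\}$,

$$\ell(\bar x)+\sigma\le7F(\bar\theta_M)\le\tfrac13 .$$

This holds for every $\ell\in\mathcal L$, including those never sampled. So $h(y)\le\frac13$ at every point $y=\bar x+(I+\bar L)u/(3t^2)$ with $\|u\|\le1$. By (2.3) with $\rho=\frac13$, we have $c(\frac34y)\le\delta/2$. Finally, $\frac34y=x_0^++T^+u$. □

**Theorem 3.1.**

Under Assumptions 3.1, for every $q\ge1$ there is a randomized method that, with probability at least $1-\beta$, returns $x\in X$ with $f(x)\le\min_Xf+\varepsilon$. It uses

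$$O\big(s^9(n/q+\sqrt n)\big)\ \text{ cycles}\qquad\text{and}\qquad O(s^9n)\ \text{ evaluations},$$

where $s=r+\log(nN/(\varepsilon\beta))$.

**Proof.** We may assume $q\le\lceil\sqrt n\,\rceil$, leaving any further processors idle. Let $f_*=\min_Xf$.

Suppose first that $\tau\ge f_*$, and let $c=f-\tau$. Any $x_0\in X$, with $T=I$ and $P=X$, is a state of level $2$. The point $x_0^+$ returned by a stage is a convex combination of $x_0$ and points of $P$, so it lies in $X$. By Lemmas 3.3 and 3.4, each stage halves the level except with probability $e^{-t^2}$. After $\lceil\log_2(4/\varepsilon)\rceil$ successful stages, we have a point of $X$ with $f\le\tau+\varepsilon/2$.

For an arbitrary $\tau$, run the same stages. Abandon the run if some step is undefined or the batch bound of Lemma 3.2 is exceeded. Otherwise evaluate $f$ at the output, and call the run successful if $f\le\tau+\varepsilon/2$ there.

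Now bisect on $\tau$, starting from $[\tau_-,\tau_+]=[f(x_0)-1,f(x_0)]$. A successful run lowers $\tau_+$ to the midpoint, and any other run raises $\tau_-$ to it. We always hold a point with $f\le\tau_++\varepsilon/2$. We also have $\tau_-\le f_*$, unless a run with $\tau\ge f_*$ has failed. So $\lceil\log_2(2/\varepsilon)\rceil$ runs give the required accuracy.

There are $O(t^4)$ stages in all, and the failure probability is $O(t^4e^{-t^2})\le\beta$. By Lemma 3.2, each stage has $O(t^{12}n/q+t^3q)=O(t^{12}n/q)$ batches. Each batch takes $O(t^2)$ cycles. The total is $O(t^{18}n/q)$ cycles of at most $q$ evaluations each, and $t^2=O(s)$. □

## 4. Finite Difference Implementation.

We now suppose that only function values are available. Although $f$ may be nonsmooth, forward differences are accurate at random points. This observation is used in a similar way by Lee, Sidford, and Vempala (2018).

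**Theorem 4.1.**

Suppose that Assumptions 3.1 hold, but that a cycle consists of $p$ exact function values and no subgradients. Then the accuracy and success probability of Theorem 3.1 can be attained in $O(s^9(n^2/p+\sqrt n))$ cycles.

**Proof.** The bisection based on (2.3) needs only values. A gradient is needed only at the point $u=y/(1+\rho)$ that supplies $\ell[y]$. Here $\rho$ belongs to a fixed finite grid.

Fix a grid value $\rho$. Conditionally on the past and on $z'$, the point $u$ is Gaussian with covariance $\sigma^2I$, where $\sigma=t^{-2}/(1+\rho)$. For a stepsize $\eta>0$, the function $c$ is almost surely differentiable at $u$ and at $u+\eta e_i$. By convexity,

$$0\le\frac{c(u+\eta e_i)-c(u)}\eta-\partial_ic(u)\le\partial_ic(u+\eta e_i)-\partial_ic(u).$$

In the coordinates of the stage, $c$ is $\|T\|$-Lipschitz, where $T$ is the matrix of the state in the original coordinates. The densities of $u$ and $u+\eta e_i$ are at $L^1$ distance at most $\eta/\sigma$. So the right side has expectation at most $\|T\|\eta/\sigma$.

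Apply Markov's inequality and a union bound over coordinates, grid values, and samples. For any prescribed tolerance, we can choose $\eta$ from the data of the stage so that, except with probability $e^{-t^2}$, all gradient errors meet the tolerance and all samples lie in a ball fixed in advance.

The normalizing denominators $2\delta-a(0)$ are at least $\delta$, so each normalized cut can be approximated as accurately as we wish. Project its approximate gradient onto the unit ball, and lower its constant term by the error bound. For each $\ell=\ell[y]$, this gives an affine function $\hat\ell$ with

$$\|\nabla\hat\ell\|\le1,\qquad\|\nabla\hat\ell-\nabla\ell\|\le\frac1{t\sqrt W},\qquad\ell-\frac1t\le\hat\ell\le\ell\ \text{ on }P .$$

We insert $\hat\ell$ into $I_k$ in place of $\ell$.

Lemmas 3.2 and 3.3 use only that cuts have gradient norm at most one and are nonpositive at $x_*$. They are therefore unchanged. In Lemma 3.4 we keep the exact cuts in the analysis. The only change is an additional $3/t$ on the right of (3.7). Then $\sum_km_k=O(M/t)$, which still suffices in (3.6).

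Take $q=\lceil\sqrt n\,\rceil$ in Theorem 3.1. Each of its $O(s^9\sqrt n)$ cycles can be carried out in $O(n^{3/2}/p+1)$ cycles of $p$ function values. □

## 5. Lower Bounds.

Both terms in Theorem 3.1 are needed, even for affine elements. Part (a) below is a known type of sign guessing argument; see Braun, Guzmán, and Pokutta (2017). Part (b) places the chain construction of Nemirovski (1994) on a simplex.

**Theorem 5.1.**

Let $n\ge96$. Suppose that a randomized method uses at most $R$ cycles of $q$ evaluations. Suppose also that it reaches accuracy $\varepsilon=n^{-2}$ with probability at least $\frac12$ on every problem that satisfies Assumptions 3.1 and has at most $2n$ affine elements. Then

$$\text{(a)}\quad R>\frac n{16q},\qquad\qquad\text{(b)}\quad R+1>\frac{\lfloor\sqrt{n/24}\rfloor}{\lceil\log_2(qn)\rceil}.$$

In particular, $R=\Omega(n/q+\sqrt n/\log(qn))$.

**Proof.** In both constructions, ties between elements are broken by the smallest index.

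(a) Let $X$ be the cube $\|x\|_\infty\le1/(2\sqrt n)$. Let $f(x)=\max_i\omega_ix_i$, with independent uniform signs $\omega_i$. An $\varepsilon$-solution has $\omega_ix_i<0$ for all $i$, and so it identifies every sign.

To answer an evaluation at $x$, scan the coordinates in decreasing order of $|x_i|$, breaking ties by index. Reveal their signs until the first $i$ with $\omega_ix_i\ge0$ is found, or until all have been scanned. The revealed signs determine the answer, and the others remain independent and uniform.

Each newly revealed sign ends the scan with probability at least $\frac12$. So an evaluation reveals at most two new signs in expectation. If $qR\le n/16$, then with probability at least $\frac34$ fewer than $n/2$ signs are revealed. The success probability is then at most $\frac14+2^{-n/2}<\frac12$.

(b) We rescale at the end. Let $X=\{x\ge0:\sum_ix_i\le n\}$ and $J=\lfloor\sqrt{n/24}\rfloor\ge2$. Choose $i_1,\dots,i_J$ independently and uniformly from $\{1,\dots,n\}$. Let $f$ be the maximum of the $J$ hidden elements

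$$\pi_j(x)=-x_{i_j}-12j$$

and the $n+1$ fixed elements

$$-2nx_i-n\quad(1\le i\le n),\qquad 2\sum_ix_i-3n .$$

The fixed elements are at most $-n$ on $X$. Setting the hidden coordinates to $24J$ and the others to zero shows that $\min_Xf\le-24J$.

Let $S=\{x:\ x_i\ge-1\text{ for all }i,\ \sum_ix_i\le2n\}$. Outside $S$, a fixed element strictly exceeds every hidden one. Indeed, if $\min_ix_i=-m<-1$, then $2nm-n>m>\pi_j(x)$. Otherwise $2\sum_ix_i-3n>0>\pi_j(x)$.

For $x\in S$, call $i$ *heavy* if $x_i\ge11$. Since $\sum_i(x_i+1)\le3n$, at most $n/4$ indices are heavy. If $i_j$ is not heavy, then

$$\pi_j(x)>1-12(j+1)\ge\pi_l(x)\qquad\text{for all }l>j .$$

In that case the answer at $x$ depends only on $i_1,\dots,i_j$, and $f(x)>-12J-11$.

Let $b=\lceil\log_2(qn)\rceil$, and suppose that $(R+1)b\le J$. Divide the hidden elements into consecutive blocks of length $b$. Consider a simulated run in which cycle $k$ is answered using only the fixed elements and the first $k$ blocks. Treat the output as a point of cycle $R+1$.

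The points of cycle $k$ in this run are independent of block $k$. For any one of them that lies in $S$, all indices of block $k$ are heavy with probability at most $4^{-b}$. So this never occurs, except with probability $(R+1)q\,4^{-b}\le1/n$. When it never occurs, induction on $k$ shows that the simulated run is the true run. The output then has error greater than $12J-11\ge13$.

Shrink $X$ by the factor $2n$ and divide the function values by $4n^2$. Assumptions 3.1 now hold, and the error exceeds $n^{-2}$ with probability at least $1-1/n$. This is a contradiction. □

A function value is part of an evaluation. So part (b), with $p$ in place of $q$, also applies to the setting of Theorem 4.1.

## 6. Conclusions.

For convex minimax problems with polynomially many elements of bounded rank, the number of cycles needed for high accuracy is $n/q+\sqrt n$, up to logarithmic factors. The bound $n/q$, which Byrd, Schnabel, and Shultz obtained for termination on quadratics, thus holds globally for these nonsmooth problems until $q$ reaches about $\sqrt n$. Beyond that point, polynomially many further processors gain only logarithmic factors. With finite differences, about $n^{3/2}$ processors already attain this limit, well short of the number needed for a full finite difference Hessian.

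Several questions remain. Our bounds give nothing useful for general convex functions, where $r=n$, and we do not know whether $n/q+\sqrt n$ cycles suffice there. We have not proved that the term $n^2/p$ in Theorem 4.1 is necessary. Finally, we have not optimized the logarithmic factors, bounded the arithmetic needed for the targets (2.5), or considered rounding errors. A practical method would need a much cheaper update that retains the properties in Lemmas 3.2 and 3.3.
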